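# A Short Convergence Proof for FedCanon in Non-Convex Composite Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedCanon, introduced by Zhou, Zhong, Shi, Wen and Yu, minimizes a smooth non-convex loss plus a weakly convex regularizer over heterogeneous clients, using one proximal step per round. Its convergence proof converts between three stationarity measures, unrolls a recursion for the client drift, and balances a Lyapunov function. We prove the same theorem without any of these steps. One inequality handles the server by comparing three values of a strongly convex model. A second handles the clients by bounding one number, their largest accumulated gradient error, in terms of itself. Substituting the second inequality into the first gives the theorem, with larger admissible step sizes and a smaller residual. The same inequalities give the linear rate under the Polyak-Łojasiewicz condition.

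**Index Terms.** Federated learning, composite optimization, inexact proximal gradient method, small-gain argument.

## I. Introduction

In federated learning (FL), $N$ clients train one model while keeping their data local. When the model should have a structure such as sparsity, the task is

$$\min_{z\in\mathbb R^d}\ \phi(z)=f(z)+h(z),\qquad f=\frac1N\sum_{i=1}^N f_i, \tag{1}$$

with $L$-smooth losses $f_i$ and a $\rho$-weakly convex regularizer $h$.

In a round of FedCanon [1], each client takes $K$ stochastic gradient steps of size $\beta$, corrected by a control variable as in SCAFFOLD [2]. The server then takes one proximal step of size $\alpha$. The main result [1, Theorem 1] assumes

$$0<\alpha(\rho+L)+4\alpha^2L^2\le\tfrac12,\qquad 192(6+\delta)\beta^2K^2L^2\le1, \tag{2}$$

where $\delta=(1-\alpha\rho)^{-2}$. In the notation of Sections II and III, it states that

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|G^\alpha(z^t)\|^2\le\frac{8[\phi(z^0)-\phi^*+\alpha\mathcal E^0]}{\alpha T}+\frac{50\sigma^2}{BK}+\frac{\sigma^2}{8B}+B_h. \tag{3}$$

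To our knowledge, the only existing proof of (3) is the one in [1]. Its length has three sources.

**P1: Three Stationarity Measures.** Descent is first proved for the inexact proximal gradient. It is transferred to the exact proximal gradient by a Lipschitz estimate for the proximal map, which introduces $\delta$. Part of it is then transferred to $\nabla f$, which introduces the full term $B_h$.

**P2: An Unrolled Drift Recursion.** The squared displacement of a client is bounded one local step at a time, and the resulting geometric sum is controlled by an exponential estimate. This loses the cancellation between the noises of different steps and produces the term $\sigma^2/(8B)$.

**P3: A Lyapunov Function.** The drift bound is used a second time to obtain a recursion for the error of the control variables. That recursion is added to the descent inequality, and three coefficients are then made non-positive.

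The closest earlier analysis is due to Zhang, Hu and Johansson [3]. For convex $h$, they use the same correction and a similar Lyapunov function, and their subgradient residual already shrinks with the local step size. Huang, Pu and Johansson [4] obtain linear speedup without bounded subgradients by a multistep Lyapunov argument. Both methods apply a proximal map at every local step. Dai, Pan and Yan [5] keep a single proximal step per round, but their clients solve subproblems to a relative accuracy. These results concern other algorithms and do not give (3).

**Contributions.**

- **A two-inequality proof.** We prove (3) from elementary facts, without P1–P3. Table I shows what replaces each of them.
- **The full statement.** The hypotheses are weaker than (2), and the bound is no larger than (3) in any term. The term $\sigma^2/(8B)$ disappears, and $B_h$ acquires a factor of order $\beta^2K^2L^2$.
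- **The linear rate.** Applied to a single round, the same estimates prove [1, Theorem 2].

**TABLE I. The two proofs of (3).**

| Task | Proof in [1] | This paper |
|---|---|---|
| Server step | Descent, then two conversions | Three values of one model |
| Local steps | Recursion, geometric sum, exponential bound | One maximum and the triangle inequality |
| Control variables | Second recursion, reusing the drift bound | Bounded through the same maximum |
| Conclusion | Lyapunov function with three sign conditions | One substitution |

The tools have precedents. Comparing an inexact proximal step with the exact one appears in [6], [7] and [3], and Lemma 1 is a weakly convex, proximal version of the descent lemma of PAGE [8]. Measuring whole sequences in one norm and closing a loop of inequalities is the small-gain method of distributed optimization [9], [10]. Absorbing a drift term into the left-hand side is also familiar in FL, for example from [11]. From [1] we keep the quantity $\mathcal E^t$, the observation that it is a variance across clients, and the comparison of $G^\alpha$ with $\nabla f$. No result of these papers is assumed.

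**Notation.** The Euclidean norm is $\|\cdot\|$, and $\mathrm{prox}_{\alpha h}(y)=\arg\min_x\{h(x)+\frac1{2\alpha}\|x-y\|^2\}$. A bar denotes the average over clients. Neither averaging nor centering increases a mean square, because

$$\frac1N\sum_i\|a_i\|^2=\|\bar a\|^2+\frac1N\sum_i\|a_i-\bar a\|^2. \tag{4}$$

## II. Problem and Algorithm

### A. Problem Formulation

The assumptions are those of [1]. None of them restricts data heterogeneity.

**Assumption 1.** The infimum $\phi^*$ of $\phi$ is finite.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz, with $L>0$. In particular, $f(x)\le f(z)+\langle\nabla f(z),x-z\rangle+\frac L2\|x-z\|^2$.

**Assumption 3.** The function $h$ is proper and closed, and $h+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\ge0$. Every subgradient of $h$ has squared norm at most $B_h$.

**Assumption 4.** Each stochastic gradient $g_i(x)$ uses a fresh mini-batch of size $B$. Conditionally on the past, it has mean $\nabla f_i(x)$ and mean squared error at most $\sigma^2/B$.

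For $\alpha\rho<1$, the point $p=\mathrm{prox}_{\alpha h}(y)$ is unique, and its optimality condition is $(y-p)/\alpha\in\partial h(p)$. Therefore

$$\|y-\mathrm{prox}_{\alpha h}(y)\|\le\alpha\sqrt{B_h}. \tag{5}$$

### B. The FedCanon Algorithm

Fix $\alpha,\beta>0$, integers $K,T\ge1$, a point $z^0$, and control variables with $\bar c^0=0$. We take $\phi(z^0)<\infty$, since otherwise the bounds are trivial. Round $t$ is

$$
\begin{aligned}
&x_i^{t,0}=z^t,\qquad x_i^{t,k+1}=x_i^{t,k}-\beta\big[g_i(x_i^{t,k})+c_i^t\big]\quad(0\le k<K),\\
&\Delta_i^{t+1}=(z^t-x_i^{t,K})/(\beta K),\\
&z^{t+1}=\mathrm{prox}_{\alpha h}(z^t-\alpha\bar\Delta^{t+1}),\qquad c_i^{t+1}=c_i^t+\bar\Delta^{t+1}-\Delta_i^{t+1}.
\end{aligned}
$$

The variant FedCanon II of [1] generates the same iterates, so it is covered as well.

Let $v_i^t=\frac1K\sum_{k<K}g_i(x_i^{t,k})$. Then $\Delta_i^{t+1}=v_i^t+c_i^t$, and the update preserves $\bar c^t=0$. Hence

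$$z^{t+1}=\mathrm{prox}_{\alpha h}(z^t-\alpha\bar v^t),\qquad c_i^{t+1}=\bar v^t-v_i^t. \tag{6}$$

All iterates have finite second moments. This follows by induction from Assumptions 2 and 4 and from (5).

## III. Convergence Analysis

Stationarity is measured by $G^\alpha(z)=\frac1\alpha[z-\mathrm{prox}_{\alpha h}(z-\alpha\nabla f(z))]$. Write

$$
\begin{aligned}
G^t&=G^\alpha(z^t), & P^t&=(z^t-z^{t+1})/\alpha,\\
e_i^t&=v_i^t-\nabla f_i(z^t), & u_i^t&=\nabla f_i(z^t)+c_i^t-\nabla f(z^t).
\end{aligned}
$$

These are the exact server direction, the actual server direction, the gradient error and the control error. Set

$$\mathcal E^t=\frac1N\sum_i\mathbb E\|u_i^t\|^2,\qquad q=\beta KL,\qquad \nu=\frac{\sigma}{\sqrt{BK}}.$$

By (6), $\mathcal E^t$ is the quantity used in [1], where $c_i^0$ stands for $\bar v^{-1}-v_i^{-1}$ at $t=0$.

We measure an array $a=(a_i^t)$ of random vectors over the whole run:

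$$|a|=\Big(\frac1{NT}\sum_{t=0}^{T-1}\sum_{i=1}^N\mathbb E\|a_i^t\|^2\Big)^{1/2}.$$

This is an $L^2$ norm, so it satisfies the triangle inequality. Arrays without a client index are treated as constant in $i$. In particular, the left side of (3) is $|G|^2$.

The two lemmas below hold under Assumptions 1–4 and are proved in Appendices A and B.

**Lemma 1 (server).** *If $\alpha\max\{\rho,L\}\le\frac12$, then in every round and on every sample path,*

$$\|G^t\|^2+\|P^t\|^2\le\frac4\alpha\big[\phi(z^t)-\phi(z^{t+1})\big]+4\|\bar e^t\|^2. \tag{7}$$

**Lemma 2 (clients).** *If, in addition, $q\le\frac1{16}$, then*

$$|e|^2\le2\nu^2+16q^2\Big(|G|^2+|P|^2+\frac{\mathcal E^0}T+B_h\Big). \tag{8}$$

### A. General Non-Convex Objectives

Lemma 1 bounds $|G|^2+|P|^2$ in terms of the gradient error. Lemma 2 bounds that error in terms of a small multiple of $|G|^2+|P|^2$. Appendix C makes the substitution.

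**Theorem 1.** *Under Assumptions 1–4, let $\alpha\max\{\rho,L\}\le\frac12$ and $q=\beta KL\le\frac1{16}$. Then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|G^\alpha(z^t)\|^2\le\frac{8[\phi(z^0)-\phi^*]}{\alpha T}+\frac{16\sigma^2}{BK}+128q^2\Big(\frac{\mathcal E^0}T+B_h\Big). \tag{9}$$

*In particular, (2) implies (3).*

**Remark 1.** The order $q^2B_h$ cannot be improved when $K\ge2$. Take $N=d=1$, $\sigma=0$, $f(z)=Lz^2/2$ and $h(z)=bz$, so that $B_h=b^2$. Then

$$z^{t+1}=z^t-\alpha(\gamma Lz^t+b),\qquad \gamma=\frac1K\sum_{k<K}(1-\beta L)^k\in(0,1),$$

and $G^t=Lz^t+b$ tends to $-b(1-\gamma)/\gamma$. For $k<K$ we have $1-(1-\beta L)^k\ge k\beta L(1-q)$, so $1-\gamma\ge\frac{K-1}{2K}q(1-q)\ge q/5$. The left side of (9) therefore has limit at least $q^2B_h/25$. This quantifies the observation in [5] that such schemes can have non-stationary fixed points.

### B. Objectives Satisfying the Polyak-Łojasiewicz Condition

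**Assumption 5.** There is $\mu>0$ such that $\|G^\alpha(z)\|^2\ge2\mu[\phi(z)-\phi^*]$ for all $z$.

Appendix D derives the next result from the case $T=1$ of the estimates above.

**Theorem 2.** *Under Assumptions 1–5, let $\alpha\rho\le\frac12$, $\alpha L\le\frac14$ and $48q^2\le\min\{\frac18,1-\frac{\alpha\mu}4\}$. Then $V^t=\mathbb E[\phi(z^t)-\phi^*]+\alpha\mathcal E^t$ satisfies*

$$V^T\le\Big(1-\frac{\alpha\mu}4\Big)^TV^0+\frac{24\sigma^2}{\mu BK}+\frac{192q^2B_h}\mu. \tag{10}$$

This contains [1, Theorem 2]. The hypotheses there include $\alpha(\rho+L)+4\alpha^2L^2\le\frac12$ and $12(6+\delta)q^2\le\min\{\frac1{16},1-\frac{\alpha\mu}4\}$, which imply ours. The conclusion there has the same contraction factor and the residual $\frac{25\sigma^2}{\mu BK}+\frac{\sigma^2}{16\mu B}+\frac{B_h}{2\mu}$. That residual is at least the one in (10), since $192q^2\le\frac12$.

**Remark 2.** The computations in [1] reach the noise coefficients $8(6+\delta)\ge56$ and $4(6+\delta)\ge28$, whereas the theorems there state $50$ and $25$. The bounds (9) and (10) show that the stated constants are nevertheless valid.

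## IV. Conclusion

FedCanon is an inexact proximal gradient method. Over a whole run, its gradient error is bounded by the sampling noise, plus a small multiple of the server directions, the initial control error and the subgradient bound. Together with one descent inequality, this proves the main theorem of [1] with no drift recursion and no Lyapunov function.

## Appendix A. Proof of Lemma 1

Write $z=z^t$, $z^+=z^{t+1}$ and $y=z-\alpha G^t$, and consider the model

$$Q(x)=f(z)+\langle\nabla f(z),x-z\rangle+\frac1{2\alpha}\|x-z\|^2+h(x).$$

The point $y$ minimizes $Q$. By (6), the point $z^+$ minimizes $Q+\langle\bar e^t,\cdot\rangle$. Both functions are strongly convex with modulus $\frac1\alpha-\rho\ge\frac1{2\alpha}$. Each therefore exceeds its minimum by at least $\frac1{4\alpha}$ times the squared distance to its minimizer. We obtain

$$
\begin{aligned}
\phi(z^+)+\tfrac\alpha4\|P^t\|^2&\le Q(z^+) &&\text{(smoothness, }\alpha L\le\tfrac12)\\
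&\le Q(y)+\langle\bar e^t,y-z^+\rangle-\tfrac1{4\alpha}\|y-z^+\|^2 &&\text{(minimality of }z^+)\\
&\le Q(y)+\alpha\|\bar e^t\|^2 &&\text{(completing the square)}\\
&\le Q(z)-\tfrac\alpha4\|G^t\|^2+\alpha\|\bar e^t\|^2 &&\text{(minimality of }y).
\end{aligned}
$$

Since $Q(z)=\phi(z)$, this is (7). ∎

## Appendix B. Proof of Lemma 2

For $0\le k\le K$, let $x^k=(x_i^{t,k})$ and $s^k=(s_i^{t,k})$, where

$$s_i^{t,k}=\frac1K\sum_{j<k}\big[g_i(x_i^{t,j})-\nabla f_i(z^t)\big].$$

Set $M=\max_k|s^k|$, which is finite. Since $e=s^K$, it suffices to bound $M$.

Split each summand at $\nabla f_i(x_i^{t,j})$. The noises $g_i(x_i^{t,j})-\nabla f_i(x_i^{t,j})$ are martingale differences in $j$, so their sum has second moment at most $K\sigma^2/B$. The remaining differences are controlled by smoothness. Thus

$$M\le\nu+L\max_k|x^k-z|.$$

Summing the local updates gives the identity

$$z^t-x_i^{t,k}=\beta k\big[\nabla f(z^t)+u_i^t\big]+\beta Ks_i^{t,k}.$$

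Moreover, (5) at $y=z^t-\alpha\nabla f(z^t)$ gives $\|\nabla f(z^t)-G^t\|\le\sqrt{B_h}$. By the triangle inequality,

$$M\le\nu+q\big(|G|+\sqrt{B_h}+|u|+M\big). \tag{11}$$

It remains to bound $|u|$. By (6), $u_i^{t+1}$ is obtained by centering the vectors

$$\nabla f_i(z^{t+1})-v_i^t=\big[\nabla f_i(z^{t+1})-\nabla f_i(z^t)\big]-e_i^t$$

over the clients. By (4) and smoothness, the shifted array $u^+=(u_i^{t+1})$ satisfies

$$|u^+|\le\alpha L|P|+|e|. \tag{12}$$

The only terms of $u$ missing from $u^+$ are those with $t=0$. Hence $|u|\le\sqrt{\mathcal E^0/T}+|P|+M$, and (11) becomes

$$(1-2q)M\le\nu+q\Big(|G|+|P|+\sqrt{\mathcal E^0/T}+\sqrt{B_h}\Big).$$

Square both sides. On the left, $(1-2q)^2\ge\frac34$. On the right, use $(a+b)^2\le\frac32a^2+3b^2$ and Cauchy–Schwarz for the four terms in parentheses. This gives

$$\tfrac34M^2\le\tfrac32\nu^2+12q^2\big(|G|^2+|P|^2+\mathcal E^0/T+B_h\big),$$

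which implies (8). ∎

## Appendix C. Proof of Theorem 1

Let $S=|G|^2+|P|^2$, which is finite. Average (7) over $t$, use $\phi(z^T)\ge\phi^*$, and take expectations. Since $|\bar e|\le|e|$ by (4), Lemma 2 yields

$$S\le\frac{4[\phi(z^0)-\phi^*]}{\alpha T}+8\nu^2+64q^2\Big(S+\frac{\mathcal E^0}T+B_h\Big).$$

As $64q^2\le\frac12$, subtracting $S/2$ and doubling proves (9).

Finally, (2) gives $\alpha(\rho+L)\le\frac12$ and, because $\delta\ge1$, also $q^2\le1/1344$. So (9) applies. Since $128q^2\le1$, each of its terms is at most the corresponding term of (3). ∎

## Appendix D. Proof of Theorem 2

The hypotheses imply those of both lemmas. First take $T=1$. By (12) and $\alpha L\le\frac14$,

$$\mathcal E^1=|u^+|^2\le\tfrac18|P|^2+2|e|^2.$$

Add one quarter of the expectation of (7), and then apply (8) with $48q^2\le\frac18$:

$$
\begin{aligned}
\frac{\mathbb E\phi(z^1)-\phi(z^0)}\alpha+\mathcal E^1&\le3|e|^2-\tfrac14|G|^2-\tfrac18|P|^2\\
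&\le-\tfrac18\|G^0\|^2+6\nu^2+48q^2(\mathcal E^0+B_h).
\end{aligned}
$$

Put $r=1-\frac{\alpha\mu}4$, so that $0<48q^2\le r<1$. Assumption 5 now gives the case $t=0$ of

$$V^{t+1}\le rV^t+\alpha(6\nu^2+48q^2B_h). \tag{13}$$

Conditionally on the earlier rounds, round $t$ is a run of length one started from $(z^t,c^t)$, with $\bar c^t=0$ and $\phi(z^t)<\infty$. Applying the case just proved and taking expectations gives (13) for every $t$. Iterating it and using $\sum_{t\ge0}r^t=4/(\alpha\mu)$ proves (10). ∎
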